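# A COMPARISON THEOREM FOR SENSORS IN PARTIALLY OBSERVED STOCHASTIC EVOLUTION CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one sensor gives an optimal cost no larger than another for every cost functional in a partially observed stochastic evolution control system. The state and observation noises are independent, the control may enter the drift, the diffusion and the sensor, and the control domain need not be convex. For costs that may depend on the state noise, one sensor is better at every common noise level if and only if its cumulative covariance dominates that of the other, at all times and along all deterministic step controls. Comparison at a single noise level is equivalent to this criterion for linear Gaussian systems, and for deterministic coefficients with continuous sensors and nondegenerate additive noise, but not in general. For linear Gaussian systems with deterministic costs, the exact criterion is the ordering of the Kalman error covariances. We compute the order explicitly for a one-dimensional wave equation with localized multiplicative noise.

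**Mathematics Subject Classification.** 93E20, 60H15, 60G35, 62B15.

**Keywords and phrases:** Stochastic evolution equation, partial observation, comparison of experiments, controlled sensor, Kalman filter.

## 1. Introduction

Consider the controlled stochastic evolution equation

$$
dx(t)=\big(Ax(t)+a(t,x(t),u(t))\big)dt+b(t,x(t),u(t))\,dW_1(t),\qquad x(0)=x_0, \tag{1.1}
$$

observed through

$$
y(t)=\int_0^t h(s,x(s),u(s))\,ds+\widehat W(t), \tag{1.2}
$$

with the cost functional

$$
\mathcal J_h(u)=\mathbb E^u\Big[\int_0^T g(t,x(t),u(t))\,dt+c(x(T))\Big]. \tag{1.3}
$$

We call $h$ the *sensor*, and let $\mathcal V(h)$ be the infimum of (1.3) over controls predictable with respect to $y$. Let $h'$ be another sensor for the same equation, possibly with a different number of channels. Our question is: *when is $\mathcal V(h)\le\mathcal V(h')$ for every cost $(g,c)$?* In that case we write $h\succeq h'$.

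Wu and Yang [1] proved a general maximum principle for (1.1)–(1.3), with an infinite-dimensional observation and with the control in both $b$ and $h$. It extends the finite-dimensional result of Li and Tang [2]; see also [3] for equations with jumps. In these works the function $h$ is given. Once infinitely many channels are allowed, it is natural to ask how such functions compare, and whether the extra channels can be dispensed with.

For a single decision, Blackwell [4] showed that one experiment is better than another exactly when the second can be obtained from the first by randomization. Hansen and Torgersen [5] made this explicit for linear normal experiments. In partially observed control, randomizing each observation separately gives a well-known sufficient condition; see [6]. Its analogue for (1.2) is

$$
h'(t,x,u)=L(t,u)h(t,x,u)+\kappa(t,u),\qquad |L(t,u)|\le 1. \tag{1.4}
$$

This condition ignores the possibility of storing information for later use.

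Greenshtein [7] compared sequential experiments for a fixed parameter, when decisions do not affect the observations. Liang, Mu and Syrgkanis [8] proved that, for a static Gaussian state with one payoff-relevant coordinate, a sequence of signals is better exactly when it gives a smaller posterior variance in every period. Renou and Venel [9] treat discounted problems on finite sets, including changing states and controlled information, with criteria that ask for the existence of suitable randomizations. These are the closest results known to us. None gives an explicit criterion for a nonlinear system in which feedback moves both the state and the sensor.

We give such a criterion, allowing the costs to depend on the state noise $W_1$, as [1] does. For a deterministic control $v$ and a centered square-integrable functional $\phi$ of $W_1$, put

$$
\Gamma_h(t,v,\phi)=\int_0^t\big|\mathbb E[\phi\,h(s,x^v(s),v(s))]\big|^2ds. \tag{1.5}
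$$

Multiplying a sensor by $\lambda$ is equivalent to dividing the observation noise by $\lambda$. Under the conditions of Section 3, our main result (Theorem 4.5) is

$$
\lambda h\succeq\lambda h'\ \text{ for all }\lambda>0\quad\Longleftrightarrow\quad\Gamma_h\ge\Gamma_{h'}.
$$

Thus all the feedback problems are ranked by open-loop second moments. No filter appears in the criterion.

Theorem 4.6 shows that the single relation $h\succeq h'$ already implies the criterion in two cases: linear Gaussian systems, and deterministic coefficients with continuous sensors and nondegenerate additive noise. In the second case the criterion reduces to (1.4). Example 5.3 shows that the implication fails in general. For linear Gaussian systems with deterministic, not necessarily quadratic, costs, Theorem 4.7 identifies the order with that of the Kalman error covariances. This is a counterpart of the lemma of [8] for a controlled infinite-dimensional state.

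To prove sufficiency we simulate $h'$ from $h$ in real time, without knowing the future controls. The unused information is kept in a Gaussian vector that is conditionally independent of everything simulated so far. The static step combines Douglas' factorization [10] with the Gaussian randomization used in [5]. For a fixed control, the underlying operator statement is a case of interpolation in nest algebras [11]. Covariance recursions like the one in Theorem 4.7 also occur in Gaussian signaling [12].

Section 2 collects standard tools, Section 3 formulates the problem, Section 4 proves the theorems, and Section 5 contains the examples. We use the following notation.

- $\mathcal C$: a constant independent of the control.
- $\mathscr L_2(V;H)$: the Hilbert–Schmidt operators from $V$ to $H$.
- $\|\cdot\|$: the total variation norm of a signed measure.
- $N$: a standard normal variable.
- $\mathcal N(\Sigma)$: a centered Gaussian vector with covariance $\Sigma$.
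- $\gamma_m$, for $m\in\ell^2$: the law on $\mathbb R^{\mathbb N}$ of independent normal variables with means $m_j$ and variance one.

## 2. Preliminaries

All Hilbert spaces are real, separable and nonzero. The operator $A$ generates a $C_0$-semigroup $S(\cdot)$ on $H$, and $x_0\in H$.

### 2.1. Stochastic evolution equations

**Lemma 2.1** ([13], Thm. 7.2). *Let $W$ be a cylindrical Brownian motion on $V$. Let $F(t,x)\in H$ and $\widetilde F(t,x)\in\mathscr L_2(V;H)$ be predictable, Lipschitz in $x$ with constant $\mathcal C_L$, and bounded by $\mathcal C_L$ at $x=0$. Then*

$$
dX=(AX+F(t,X))\,dt+\widetilde F(t,X)\,dW,\qquad X(0)=x_0,
$$

*has a unique continuous mild solution. Moreover, $\sup_{t\le T}\mathbb E|X(t)|^4$ is bounded in terms of $S$, $T$, $x_0$ and $\mathcal C_L$ only.*

### 2.2. Gaussian shifts and randomization

By the Cameron–Martin theorem [14], $\gamma_m$ is equivalent to $\gamma_0$, with density $e_m(\xi)=\exp(\sum_jm_j\xi_j-|m|^2/2)$. In particular,

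$$
\|\gamma_m-\gamma_n\|=2\,\mathbb P(|N|\le|m-n|/2)\le|m-n|. \tag{2.1}
$$

We identify $\ell^2\oplus\ell^2$ with $\ell^2$, so that $\gamma_{(m,n)}=\gamma_m\otimes\gamma_n$.

**Lemma 2.2.** *1) Let $B$ be a linear contraction of $\ell^2$ and $\kappa\in\ell^2$. There is a Markov kernel $K$ with $\gamma_mK=\gamma_{Bm+\kappa}$ for all $m\in\ell^2$.*

*2) If $\beta$ is a finite signed measure on $\ell^2$ with total mass zero and finite second moment, then*

$$
\bigg|\,\Big\|\int\gamma_m\,\beta(dm)\Big\|-\sqrt{\tfrac2\pi}\,\Big|\int m\,\beta(dm)\Big|\,\bigg|\le3\int|m|^2\,|\beta|(dm). \tag{2.2}
$$

*Proof.* 1) Under $\gamma_m$, the series $\sum_jB_{ij}\xi_j$ converge almost surely. They form a Gaussian sequence with mean $Bm$ and covariance $BB^*$. Add $\kappa$ and an independent centered Gaussian sequence with covariance $I-BB^*$.

2) Put $r_m=e_m-1-\sum_jm_j\xi_j$. If $|m|\le1$, its $L^2(\gamma_0)$ norm is $(e^{|m|^2}-1-|m|^2)^{1/2}\le|m|^2$. If $|m|>1$, its $L^1(\gamma_0)$ norm is at most $2+|m|\le3|m|^2$. Integrate with respect to $\beta$, and use that $\sum_jn_j\xi_j$ has $L^1(\gamma_0)$ norm $\sqrt{2/\pi}\,|n|$. □

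**Lemma 2.3** ([4]). *Let $\theta$ be uniform on $\{-1,1\}$, and let $X,Y$ be real observations of $\theta$. If $\mathbb E[\theta|Y]$ is smaller than $\mathbb E[\theta|X]$ in the convex order, then one Markov kernel carries the law of $X$ given $\theta$ to the law of $Y$ given $\theta$, for both values of $\theta$.*

## 3. Statement of the problem

Let $(U,d)$ be a separable metric space with at least two points. Let $W_1$ be a cylindrical Brownian motion on $V_1$, with augmented filtration $\{\mathscr F^w_t\}$. We write $L^2_0$ for the centered elements of $L^2(\mathscr F^w_T)$.

**Condition 3.1.** *The functions $a(t,x,u)\in H$ and $b(t,x,u)\in\mathscr L_2(V_1;H)$ are $\{\mathscr F_t^w\}$-predictable and continuous in $u$. They are Lipschitz in $x$ and bounded at $x=0$, uniformly in $(t,\omega,u)$.*

**Condition 3.2.** *A sensor is a function $h(t,x,u)$ with values in a Hilbert space $V_2$. It is $\{\mathscr F_t^w\}$-predictable, continuous in $(x,u)$, and satisfies $|h|\le\mathcal C(1+|x|)$.*

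**Condition 3.3.** *A cost is a pair of real functions $g(t,x,u)$ and $c(x)$, respectively $\{\mathscr F_t^w\}$-predictable and $\mathscr F^w_T$-measurable. They are continuous in $(x,u)$ and satisfy $|g|+|c|\le\mathcal C(1+|x|^2)$.*

These conditions are in force throughout. In contrast to [1], we need no differentiability and no boundedness of $h$. On the other hand, our coefficients may be random only through $W_1$, since they must make sense for both sensors.

As in [1], let $y$ be a cylindrical Brownian motion on $V_2$, independent of $W_1$ under $\mathbb P$. Denote its augmented filtration by $\{\mathscr F^y_t\}$ and the joint one by $\{\mathscr F_t\}$. An admissible control is an $\{\mathscr F_t^y\}$-predictable $U$-valued process $u$. Let $x^u$ solve (1.1), write $h^u(s)=h(s,x^u(s),u(s))$, and put

$$
Z^u(t)=\exp\Big(\int_0^t\langle h^u,dy\rangle-\frac12\int_0^t|h^u|^2ds\Big),\qquad d\mathbb P^u=Z^u(T)\,d\mathbb P.
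$$

**Lemma 3.4.** *The process $Z^u$ is a martingale. Under $\mathbb P^u$, the processes $W_1$ and $\widehat W=y-\int_0^\cdot h^uds$ are independent cylindrical Brownian motions, and*

$$
\sup_{t\le T}\mathbb E^u|x^u(t)|^4+\mathbb E|\log Z^u(T)|\le\mathcal C. \tag{3.1}
$$

*Proof.* Let $\tau_n$ be the first time at which $\int_0^t|h^u|^2ds$ reaches $n$, or $T$ if there is none. By Novikov's criterion and Girsanov's theorem, $Z^u(\tau_n)\mathbb P$ is a probability under which $W_1$ is still a cylindrical Brownian motion. Lemma 2.1 applies under this probability, so

$$
\mathbb E[Z^u(\tau_n)\log Z^u(\tau_n)]=\tfrac12\,\mathbb E\Big[Z^u(\tau_n)\int_0^{\tau_n}|h^u|^2ds\Big]\le\mathcal C.
$$

Hence the $Z^u(\tau_n)$ are uniformly integrable and $\mathbb EZ^u(T)=1$. The remaining claims follow from Girsanov's theorem and from Lemma 2.1, applied under $\mathbb P^u$ and under $\mathbb P$. □

Thus (1.3) and $\mathcal V(h)$ are well defined. Objects belonging to the second sensor $h'$, with values in $V_2'$, carry a prime. Let $\mathcal D$ be the set of deterministic piecewise constant controls. For $v\in\mathcal D$, the state $x^v$ is adapted to $W_1$ and does not depend on the sensor. Our criterion is

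$$
\Gamma_h(t,v,\phi)\ge\Gamma_{h'}(t,v,\phi)\qquad\text{for all }t\in[0,T],\ v\in\mathcal D,\ \phi\in L^2_0. \tag{G}
$$

We shall also consider two special classes of systems.

**Condition 3.5** (linear Gaussian systems). *The functions $a,b,h,h'$ are deterministic, $a$ is affine in $x$, $b$ does not depend on $x$, and $h,h'$ are linear in $x$.*

**Condition 3.6** (nondegenerate additive noise). *The functions $a,b,h,h'$ are deterministic, $b=b(t,u)$ has dense range in $H$ for every $(t,u)$, and $h,h'$ are continuous in $(t,x,u)$.*

In both classes the dependence on $u$ may be nonlinear.

## 4. Comparison of sensors

### 4.1. Reduction to step controls

We first record an elementary fact. Suppose that $0\le\zeta_n\to\zeta$ in $L^1$, that $\xi_n\to\xi$ in probability, and that $\sup_n\mathbb E[\zeta_n\xi_n^2]<\infty$. Then

$$
\zeta_n\xi_n\to\zeta\xi\quad\text{in }L^1. \tag{4.1}
$$

Indeed, the bound $\mathbb E[\zeta_n|\xi_n|1_B]\le\mathcal C(\mathbb E[\zeta_n1_B])^{1/2}$ gives uniform integrability.

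**Lemma 4.1.** *If $u_n\to u$ in $dt\otimes d\mathbb P$-measure, then $\sup_t\mathbb E|x^{u_n}(t)-x^u(t)|^2\to0$, $Z^{u_n}(T)\to Z^u(T)$ in $L^1$, and $\mathcal J_h(u_n)\to\mathcal J_h(u)$.*

*Proof.* By Gronwall's inequality, the supremum is at most

$$
\mathcal C\,\mathbb E\int_0^T\Big(|a(s,x^u,u_n)-a(s,x^u,u)|^2+|b(s,x^u,u_n)-b(s,x^u,u)|^2\Big)ds,
$$

which tends to zero by dominated convergence. The fourth-moment bound and Vitali's theorem give $h^{u_n}\to h^u$ in $L^2(dt\otimes d\mathbb P)$. They also give convergence in probability of the bracket in (1.3). So $Z^{u_n}(T)\to Z^u(T)$ in probability, and then in $L^1$ by Scheffé's lemma. Now apply (3.1) and (4.1). □

A *step control* is specified by a grid $0=t_0<\dots<t_M=T$ and a finite set $U_0\subset U$. On $I_k=(t_{k-1},t_k]$ it equals an $\mathscr F^y_{t_{k-1}}$-measurable variable $u_k\in U_0$. Since $U$ is separable and predictable rectangles generate the predictable $\sigma$-field, every admissible control is a limit in measure of step controls (*cf.* [15]). By Lemma 4.1, $\mathcal V(h)$ is the infimum over step controls.

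Fix a grid and $U_0$, and identify $\mathbf v\in U_0^M$ with an element of $\mathcal D$. Choose an orthonormal basis of each $L^2(I_k;V_2)$. Let $Y_k\in\mathbb R^{\mathbb N}$ be the sequence of Wiener integrals of these basis vectors against $y$. Let $m_k^{\mathbf v}\in\ell^2$ be the sequence of coordinates of $h^{\mathbf v}|_{I_k}$.

The vector $m_k^{\mathbf v}$ is a function of $W_1$ and depends only on $v_1,\dots,v_k$. Since it is independent of $y$,

$$
Z^{\mathbf v}(t_k)=\prod_{i\le k}e_{m_i^{\mathbf v}}(Y_i).
$$

A step control has the form $u_k=\alpha_k(Y_1,\dots,Y_{k-1})$ with Borel maps $\alpha_k$. Uniqueness for (1.1), applied interval by interval, gives

$$
x^u=x^{\mathbf v},\quad Z^u=Z^{\mathbf v}\quad\text{on }[0,t_k],\text{ on the event }\{u_1=v_1,\dots,u_k=v_k\}. \tag{4.2}
$$

Under $\mathbb P$, the $Y_k$ are independent of each other and of $W_1$, with law $\gamma_0$. Therefore, under $\mathbb P^u$, the process $W_1$ keeps its law and

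$$
\operatorname{Law}(Y_k\mid W_1,Y_1,\dots,Y_{k-1})=\gamma_{m_k^{\mathbf v}},\qquad\mathbf v=(u_1,\dots,u_k). \tag{4.3}
$$

By (4.2), the bracket in (1.3) is a function of $(W_1,u_1,\dots,u_M)$, and this function is the same for both sensors.

### 4.2. Simulating one sensor by another

The next lemma splits a Gaussian observation into a prescribed part and a conditionally independent remainder, with no loss in the quadratic form.

**Lemma 4.2.** *Let $\mu,\nu\in L^2(\mathscr F^w_T;\ell^2)$ satisfy $|\mathbb E[\phi\nu]|\le|\mathbb E[\phi\mu]|$ for all $\phi\in L^2_0$. Then there are $\rho\in L^2(\mathscr F^w_T;\ell^2)$ and a Markov kernel $K$, not depending on $\omega$, such that*

$$
\gamma_{\mu(\omega)}K=\gamma_{\nu(\omega)}\otimes\gamma_{\rho(\omega)}\ \text{ a.s.},\qquad|\mathbb E[\phi\rho]|^2=|\mathbb E[\phi\mu]|^2-|\mathbb E[\phi\nu]|^2\ \text{ for }\phi\in L^2_0.
$$

*Proof.* The map $\mathbb E[\phi\mu]\mapsto\mathbb E[\phi\nu]$ is a well-defined linear contraction on a subspace of $\ell^2$. Extend it to a contraction $L$ of $\ell^2$. Then $\mathbb E[\phi(\nu-L\mu)]=0$ for all $\phi\in L_0^2$, so $\nu-L\mu$ is almost surely a constant $\kappa$.

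Put $D=(I-L^*L)^{1/2}$ and $\rho=D\mu$. The identity for $\rho$ follows from $|Dm|^2=|m|^2-|Lm|^2$. For $K$, apply Lemma 2.2 to the isometry $m\mapsto(Lm,Dm)$ and the shift $(\kappa,0)$. □

**Proposition 4.3.** *Assume (G). For every step control $u'$ for $h'$, there is a randomized step control $(u^\sigma)$ for $h$, with an independent random seed $\sigma$, such that*

$$
\int\mathcal J_h(u^\sigma)\,d\sigma=\mathcal J_{h'}(u')
$$

*for every cost. In particular, $h\succeq h'$.*

*Proof.* Use the grid and the set $U_0$ of $u'$, and write $u'_k=\alpha_k(Y'_1,\dots,Y'_{k-1})$.

*Step 1: the kernels.* For each word $\mathbf v=(v_1,\dots,v_k)$ we construct $\rho_k^{\mathbf v}\in L^2(\mathscr F_T^w;\ell^2)$ such that

$$
|\mathbb E[\phi\rho_k^{\mathbf v}]|^2=\Gamma_h(t_k,\mathbf v,\phi)-\Gamma_{h'}(t_k,\mathbf v,\phi),\qquad\phi\in L^2_0. \tag{4.4}
$$

Start with $\rho_0=0$. Suppose that $\rho_{k-1}^{\mathbf v}$ has been constructed from $v_1,\dots,v_{k-1}$. Take $\mu=(\rho^{\mathbf v}_{k-1},m^{\mathbf v}_k)$ and $\nu=m'^{\,\mathbf v}_k$. By Parseval's identity, $|\mathbb E[\phi\mu]|^2-|\mathbb E[\phi\nu]|^2$ is the right side of (4.4), which is nonnegative by (G). Lemma 4.2 gives $\rho_k^{\mathbf v}$ satisfying (4.4), and a kernel with

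$$
\big(\gamma_{\rho^{\mathbf v}_{k-1}}\otimes\gamma_{m^{\mathbf v}_k}\big)K_k^{\mathbf v}=\gamma_{m'^{\,\mathbf v}_k}\otimes\gamma_{\rho^{\mathbf v}_k}\quad\text{a.s.} \tag{4.5}
$$

Neither object depends on the controls after $t_k$. There are finitely many words, so one null set serves for all of them.

*Step 2: the controller.* Draw $R_0$ from $\gamma_0$. On $I_k$, apply

$$
u_k=\alpha_k(\widetilde Y_1,\dots,\widetilde Y_{k-1}).
$$

At time $t_k$, having observed $Y_k$, draw $(\widetilde Y_k,R_k)$ from $K_k^{(u_1,\dots,u_k)}\big((R_{k-1},Y_k),\cdot\big)$.

Realize these draws as Borel functions of their inputs and of independent uniform variables $\sigma=(\sigma_0,\dots,\sigma_M)$ ([16], Lem. 3.22). For fixed $\sigma$ this defines a step control $u^\sigma$. We work under the probability $d\sigma\,\mathbb P^{u^\sigma}$.

*Step 3: the law of the simulated observations.* We claim that, given $(W_1,\widetilde Y_1,\dots,\widetilde Y_k)$, the vector $R_k$ has law $\gamma_{\rho_k^{\mathbf v}}$, where $\mathbf v=(u_1,\dots,u_k)$. This holds for $k=0$.

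Assume it for $k-1$, and condition on $(W_1,\widetilde Y_1,\dots,\widetilde Y_{k-1})$. This fixes $\mathbf v=(u_1,\dots,u_k)$. By (4.3), $Y_k$ has law $\gamma_{m_k^{\mathbf v}}$ even after further conditioning on $R_{k-1}$. Thus $(R_{k-1},Y_k)$ has law $\gamma_{\rho^{\mathbf v}_{k-1}}\otimes\gamma_{m^{\mathbf v}_k}$. By (4.5), $(\widetilde Y_k,R_k)$ has law $\gamma_{m'^{\,\mathbf v}_k}\otimes\gamma_{\rho^{\mathbf v}_k}$.

This proves the claim. It also shows that the $\widetilde Y_k$ obey (4.3) for the sensor $h'$. Hence $(W_1,u_1,\dots,u_M)$ has the same law as $(W_1,u'_1,\dots,u'_M)$ has in the system with sensor $h'$, and the expected costs agree. Finally, $\mathcal J_h(u^\sigma)\ge\mathcal V(h)$ for each $\sigma$, so $\mathcal V(h)\le\mathcal J_{h'}(u')$. Take the infimum over $u'$. □

### 4.3. Test costs

For the converse we use costs that enforce a given control until time $t$ and then require one binary decision. Choose distinct points $u_\pm\in U$ and put

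$$
\psi(u)=\frac{d(u,u_-)-d(u,u_+)}{d(u_-,u_+)},\qquad\text{so that }|\psi|\le1,\quad\psi(u_\pm)=\pm1.
$$

Fix $t\in(0,T)$ and $v\in\mathcal D$. Let $f(x)=\phi+\langle\xi,x\rangle$, where $\xi\in H$ and $\phi$ is bounded and $\mathscr F^w_t$-measurable. For large $n$, let $\mathcal V_n(h)$ be the optimal cost for $c=0$ and

$$
g_n(s,x,u)=n\min\{1,d(u,v(s))\}1_{\{s\le t\}}+n\,\psi(u)f(x)1_{\{t<s\le t+1/n\}}.
$$

**Lemma 4.4.** *Let $\Xi=\mathbb E[Z^v(t)f(x^v(t))\mid\mathscr F^y_t]$. Then $\mathcal V_n(h)\to-\mathbb E|\Xi|$.*

*Proof.* The cost of $u$ is $n\,\mathbb E^uD(u)+B_n(u)$, where

$$
D(u)=\int_0^t\min\{1,d(u,v)\}\,ds,\qquad B_n(u)=n\int_t^{t+1/n}\mathbb E\big[\psi(u(s))Z^u(s)f(x^u(s))\big]ds.
$$

By (3.1), $|B_n|\le\mathcal C$. The values of $u$ after $t+1/n$ are irrelevant, and we set them equal to those of $v$.

Consider controls $u^n$ with $\mathbb E^{u^n}D(u^n)\to0$. For $\varepsilon,j>0$, (3.1) gives

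$$
\mathbb P(D(u^n)>\varepsilon)\le\mathcal C/j+e^j\,\mathbb P^{u^n}(D(u^n)>\varepsilon).
$$

Hence $u^n\to v$ in measure. Lemma 4.1 and (4.1) show that, for every sequence $s_n\to t$,

$$
Z^{u^n}(s_n)f(x^{u^n}(s_n))\to Z^v(t)f(x^v(t))\quad\text{in }L^1.
$$

Under $\mathbb P$, the increments of $y$ after $t$ are independent of $\mathscr F_t$. So the conditional expectation of this limit given $\mathscr F^y_s$ equals $\Xi$ for all $s\ge t$. Consequently,

$$
B_n(u^n)=n\int_t^{t+1/n}\mathbb E[\psi(u^n(s))\,\Xi]\,ds+o(1). \tag{4.6}
$$

Controls that are $1/n$-optimal satisfy $\mathbb E^{u^n}D(u^n)\le\mathcal C/n$, by comparison with $v$. Thus (4.6) gives $\liminf\mathcal V_n(h)\ge-\mathbb E|\Xi|$.

For the upper bound, use $v$ until time $t$. On $(t,t+1/n]$, use $u_-$ if $\Xi\ge0$ and $u_+$ otherwise, and apply (4.6) again. □

Take $\xi=0$, and let $m\in\ell^2$ be the coordinates of $h^v|_{[0,t]}$ in an orthonormal basis of $L^2(0,t;V_2)$. As in Section 4.1, $Z^v(t)=e_m(Y)$, where $Y$ has law $\gamma_0$ and is independent of $W_1$. Hence $\mathbb E|\Xi|=\|\mathbb E[\phi\gamma_m]\|$. It follows that $\lambda h\succeq\lambda h'$ implies

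$$
\big\|\mathbb E[\phi\,\gamma_{\lambda m}]\big\|\ge\big\|\mathbb E[\phi\,\gamma_{\lambda m'}]\big\|\quad\text{for all bounded }\mathscr F^w_t\text{-measurable }\phi. \tag{4.7}
$$

Only bounded running costs independent of $x$ were used to obtain (4.7).

### 4.4. The comparison theorem

**Theorem 4.5.** *Under Conditions 3.1–3.3, the following are equivalent.*

1. *$\lambda h\succeq\lambda h'$ for every $\lambda>0$.*
2. *There is a sequence $\lambda_n\downarrow0$ such that $\mathcal V(\lambda_nh)\le\mathcal V(\lambda_nh')$ whenever $c=0$ and $g$ is bounded and independent of $x$.*
3. *The inequality (G) holds.*

*Proof.* Condition (G) is unchanged when both sensors are multiplied by $\lambda$, so Proposition 4.3 gives $3\Rightarrow1$. The implication $1\Rightarrow2$ is clear.

Assume 2, and let $\phi$ be bounded, centered and $\mathscr F^w_t$-measurable, with $t\in(0,T)$. By (2.2),

$$
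\big\|\mathbb E[\phi\gamma_{\lambda m}]\big\|=\lambda\sqrt{2/\pi}\,|\mathbb E[\phi m]|+O(\lambda^2),
$$

and likewise for $m'$. Divide (4.7) by $\lambda=\lambda_n$ and let $n\to\infty$. This gives $\Gamma_h(t,v,\phi)\ge\Gamma_{h'}(t,v,\phi)$. For general $\phi\in L^2_0$, both sides depend only on $\mathbb E[\phi|\mathscr F^w_t]$ and are continuous in $L^2$, so the inequality extends. Continuity in $t$ gives the case $t=T$. □

### 4.5. A single noise level

**Theorem 4.6.** *1) Under Condition 3.5, $h\succeq h'$ if and only if (G) holds.*

*2) Under Condition 3.6, the following are equivalent: $h\succeq h'$; the inequality (G); for every $(t,u)$ there are a linear contraction $L(t,u):V_2\to V_2'$ and a vector $\kappa(t,u)\in V_2'$ such that (1.4) holds for all $x\in H$.*

*Proof.* In general (1.4) implies (G), and (G) implies $h\succeq h'$. So assume $h\succeq h'$.

Fix $t\in(0,T)$ and $v\in\mathcal D$, and let $\mathcal S$ be the support of the law of $(m,m')$. Take finitely many points $(p_i,p_i')\in\mathcal S$ and real numbers $\beta_i$. In (4.7), choose $\lambda=1$ and

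$$
\phi=\sum_i\beta_i\frac{1_{B_i}}{\mathbb P(B_i)},\qquad B_i=\{|(m,m')-(p_i,p'_i)|<\varepsilon\}.
$$

Letting $\varepsilon\to0$ and using (2.1), we obtain

$$
\Big\|\sum_i\beta_i\gamma_{p_i}\Big\|\ge\Big\|\sum_i\beta_i\gamma_{p'_i}\Big\|. \tag{4.8}
$$

1) The pair $(m,m')$ is Gaussian, so $\mathcal S$ is a translate of a closed linear subspace $\mathcal S_0$ [14]. Apply (4.8) to two points, with weights $1$ and $-1$. By (2.1), $|p|\ge|p'|$ for all $(p,p')\in\mathcal S_0$. For $\phi\in L^2_0$, the vector $\mathbb E[\phi(m,m')]$ belongs to $\mathcal S_0$. This is (G).

2) Let $v$ be a constant $u$. We first show that $x^v$ has full support in $\mathbb H=L^2(0,t;H)$. The process

$$
w(s)=S(s)x_0+\int_0^sS(s-r)b(r,u)\,dW_1(r)
$$

is Gaussian in $\mathbb H$. For $f\in\mathbb H$, the variance of $\langle f,w\rangle_{\mathbb H}$ is

$$
\int_0^t|b(r,u)^*p(r)|^2dr,\qquad p(r)=\int_r^tS(s-r)^*f(s)\,ds.
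$$

If it vanishes, then $p=0$, since $b(r,u)^*$ is injective. For $z\in D(A)$ we have $\frac d{dr}\langle p,z\rangle=-\langle f,z\rangle-\langle p,Az\rangle$, so $f=0$. Thus $w$ has injective covariance, and hence full support.

The equation $x=w+\int_0^\cdot S(\cdot-r)a(r,x(r),u)\,dr$ defines a Lipschitz map $w\mapsto x$ of $\mathbb H$. This map is onto, because the equation expresses $w$ in terms of $x$. Hence $x^v$ has full support too.

The map sending a path to its pair of sensor outputs is continuous from $\mathbb H$ to $L^2(0,t;V_2\times V_2')$. Therefore $\mathcal S$ contains the outputs of every path in $\mathbb H$. Apply (4.8) to the paths $x_i1_{(t-\delta,t]}$, where $x_i\in H$ and $\sum_i\beta_i=0$.

These outputs coincide on $[0,t-\delta]$. Subtracting the common part translates the measures and leaves both sides of (4.8) unchanged. The remaining vectors have squared norms $O(\delta)$, so (2.2) gives

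$$
\Big(\int_{t-\delta}^t\Big|\sum_i\beta_ih(s,x_i,u)\Big|^2ds\Big)^{1/2}\ge\Big(\int_{t-\delta}^t\Big|\sum_i\beta_ih'(s,x_i,u)\Big|^2ds\Big)^{1/2}-O(\delta).
$$

Divide by $\sqrt\delta$ and let $\delta\to0$. Then

$$
\Big|\sum_i\beta_ih(t,x_i,u)\Big|\ge\Big|\sum_i\beta_ih'(t,x_i,u)\Big|,
$$

and by continuity this holds for all $t\in[0,T]$. The map $\sum\beta_ih(t,x_i,u)\mapsto\sum\beta_ih'(t,x_i,u)$ thus extends to a contraction $L(t,u)$. Taking two points shows that $h'-Lh$ does not depend on $x$. □

In particular, under Condition 3.6, a sensor with finitely many channels cannot dominate a sensor for which some $h'(t,\cdot,u)$ spans an infinite-dimensional space, however large its gain.

### 4.6. Linear systems with deterministic costs

Assume Condition 3.5. For $v\in\mathcal D$, the processes $x^v$ and $y$ are jointly Gaussian under $\mathbb P^v$. The conditional law of $x^v(t)$ given $\mathscr F^y_t$ is therefore Gaussian, with mean $\hat x^v(t)$ and a deterministic covariance $\Sigma^v(t)$.

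**Theorem 4.7.** *Under Condition 3.5, $\mathcal V(h)\le\mathcal V(h')$ for all deterministic costs if and only if*

$$
\Sigma^v(t)\le\Sigma'^{\,v}(t)\qquad\text{for all }t\in(0,T),\ v\in\mathcal D. \tag{4.9}
$$

*Proof.* For necessity, use Lemma 4.4 with $f(x)=\langle\xi,x-\mathbb Ex^v(t)\rangle$. The costs $g_n$ are then deterministic. By Bayes' formula,

$$
\mathbb E|\Xi|=\mathbb E^v\big|\langle\xi,\hat x^v(t)-\mathbb Ex^v(t)\rangle\big|=\sqrt{2/\pi}\,\big\langle(\operatorname{Cov}x^v(t)-\Sigma^v(t))\xi,\xi\big\rangle^{1/2}.
$$

Comparing the two sensors gives (4.9).

For sufficiency, fix a grid and a finite set $U_0$. We suppress the word $\mathbf v=(v_1,\dots,v_k)$ where possible, and write $\Sigma_k=\Sigma^{\mathbf v}(t_k)$ and $\hat x_k=\hat x^{\mathbf v}(t_k)$. We have

$$
x^{\mathbf v}(t_k)=\Phi_kx^{\mathbf v}(t_{k-1})+q_k+\mathcal N(Q_k),
$$

where the last term is independent of $\mathscr F_{t_{k-1}}$, and $\Phi_k,q_k,Q_k$ depend only on $k$ and $v_k$. Gaussian conditioning gives

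$$
\hat x_k=\Phi_k\hat x_{k-1}+q_k+\mathcal N(\Delta_k),\qquad\Delta_k=\Phi_k\Sigma_{k-1}\Phi_k^*+Q_k-\Sigma_k,
$$

with the last term independent of $\mathscr F^y_{t_{k-1}}$ under $\mathbb P^{\mathbf v}$. By (4.2), the same conditional laws hold under any step control, with $\mathbf v=(u_1,\dots,u_k)$.

Let $\ell_k(x,v_k)$ be the expected cost on $I_k$ when starting from $x$, including the terminal cost if $k=M$. Dynamic programming shows that the least cost over these step controls is $F_0(x_0)$, where $F_M=0$ and

$$
F_{k-1}(z)=\min_{v_k\in U_0}\Big\{\mathbb E\,\ell_k\big(z+\mathcal N(\Sigma_{k-1}),v_k\big)+\mathbb E\,F_k\big(\Phi_kz+q_k+\mathcal N(\Delta_k)\big)\Big\}.
$$

Here $F_k$ also depends on $v_1,\dots,v_k$. It is Borel and has at most quadratic growth. Define $F'_k$ in the same way.

For $k<M$, put $D_k=\Sigma'_k-\Sigma_k\ge0$. We prove by backward induction that

$$
\mathbb E\,F_k(z+\mathcal N(D_k))\le F'_k(z)\qquad\text{for all }z\text{ and all words}. \tag{4.10}
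$$

The expectation of a minimum is at most the minimum of the expectations. So $\mathbb E\,F_{k-1}(z+\mathcal N(D_{k-1}))$ is at most

$$
\min_{v_k}\Big\{\mathbb E\,\ell_k\big(z+\mathcal N(\Sigma'_{k-1}),v_k\big)+\mathbb E\,F_k\big(\Phi_kz+q_k+\mathcal N(\Phi_kD_{k-1}\Phi_k^*+\Delta_k)\big)\Big\}.
$$

For $k=M$ this equals $F'_{M-1}(z)$. For $k<M$, use the identity

$$
\Phi_kD_{k-1}\Phi_k^*+\Delta_k=\Delta'_k+D_k.
$$

It splits the last Gaussian vector into two independent parts, and (4.10) at index $k$ bounds the minimum by $F'_{k-1}(z)$. This proves (4.10).

Since $D_0=0$, we obtain $F_0(x_0)\le F'_0(x_0)$. Take the infimum over grids and finite sets $U_0$. □

**Remark 4.8.** Condition (4.9) is strictly weaker than (G). Take $dx=dW_1$ in $\mathbb R$, $h'=x$ and $h=k(t)x$. Let $k$ be continuous, equal to $2$ on $[0,T-\varepsilon]$, and zero at $T$. Then $\Sigma'(t)=\tanh t$, while $\Sigma(t)=\frac12\tanh2t$ up to time $T-\varepsilon$ and $d\Sigma/dt\le1$ afterwards. So (4.9) holds for small $\varepsilon$. But (1.4) fails at $T$, and hence (G) fails by Theorem 4.6.

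## 5. Examples

Our first example is a one-dimensional version of the wave equation in [1], with the noise and the control confined to a subinterval.

**Example 5.1.** On $\mathcal O=(-T-2,T+2)$, with Dirichlet boundary conditions and scalar $W_1$, consider

$$
dw_t-w_{\xi\xi}\,dt=a_1(\xi,u(t))\,w\,dt+b_1(\xi,u(t))\,w\,dW_1(t).
$$

The state space is $H=H^1_0(\mathcal O)\times L^2(\mathcal O)$. We assume the following.

- The maps $u\mapsto a_1(\cdot,u)$ and $u\mapsto b_1(\cdot,u)$ are bounded and continuous into $L^\infty(\mathcal O)$, and their values vanish outside $[-1,0]$.
- For some $u_0\in U$, we have $a_1(\cdot,u_0)=0$ and $b_1(\cdot,u_0)=1_{[-1,0]}$.
- The initial velocity is zero, and the initial displacement equals $1$ on $[-T-1,T]$.

For a finite nonzero Borel measure $\mu$ on $[0,T]$, define the sensor

$$
h_\mu(w,w_t)=w|_{[0,T]}\in L^2(\mu).
$$

It is linear and bounded because $H^1_0(\mathcal O)\subset C(\overline{\mathcal O})$. A Dirac mass gives a scalar sensor. A measure with a density gives an infinite-dimensional one.

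**Proposition 5.2.** *We have $\lambda h_\mu\succeq\lambda h_{\mu'}$ for all $\lambda>0$ if and only if*

$$
\mu([0,r])\ge\mu'([0,r])\qquad\text{for all }r\in[0,T). \tag{5.1}
$$

*Proof.* Let $w^0$ be the solution with $a_1=b_1=0$, and fix $v\in\mathcal D$. No wave emitted from $[-1,0]$ and reflected at $\partial\mathcal O$ reaches $[0,T]$ by time $T$. Hence Duhamel's formula gives $w(t,\xi)-w^0(t,\xi)=F(t-\xi)$ for $t,\xi\in[0,T]$. Here $F(r)=0$ for $r\le0$, and otherwise

$$
F(r)=\frac12\int_0^r\!\int_{-\min(1,r-s)}^0w(s,\zeta)\big[a_1(\zeta,v(s))\,d\zeta\,ds+b_1(\zeta,v(s))\,d\zeta\,dW_1(s)\big].
$$

For $\phi\in L^2_0$, put $f(r)=\mathbb E[\phi F(r)]$. Fubini's theorem yields

$$
\Gamma_{h_\mu}(t,v,\phi)=\int_0^t|f(r)|^2\,\mu([0,t-r])\,dr. \tag{5.2}
$$

So (5.1) implies (G).

Conversely, take $v\equiv u_0$. Then $\mathbb Ew=w^0=1$ on $[0,T]\times[-1,0]$. For $\phi=\int_0^T\eta\,dW_1$ with deterministic $\eta$, extended by zero to negative times,

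$$
f(r)=\frac12\int_0^r\eta(s)\min(1,r-s)\,ds,\qquad f''(r)=\frac{\eta(r)-\eta(r-1)}2.
$$

Every $f\in C_c^\infty(0,T)$ arises in this way: take $\eta(r)=2\sum_{j\ge0}f''(r-j)$. Thus (G) and (5.2), with $t=T$, give (5.1) for almost every $r$. Right continuity gives it for every $r\in[0,T)$. Apply Theorem 4.5. □

Here the single channel $\mu([0,T])\,\delta_0$ dominates the distributed sensor $\mu$, for every cost and at every noise level. By Theorem 4.6, this cannot happen under Condition 3.6.

The last example shows that "for every $\lambda$" in Theorem 4.5 cannot in general be replaced by "for $\lambda=1$".

**Example 5.3.** Let $T=3$, with any state equation. Let $\theta_1,\theta_2$ be independent symmetric signs, measurable with respect to $\mathscr F^w_1$, and put $\theta=\theta_1\theta_2$. For a constant $k>0$, take

$$
h=k(\theta_1,\theta_2)1_{(1,2]}(t),\qquad h'=\theta\,1_{(2,3]}(t).
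$$

For $\phi=\theta$ we have $\Gamma_h(3,v,\phi)=0$ and $\Gamma_{h'}(3,v,\phi)=1$, so (G) fails. We show that nevertheless $h\succeq h'$ when $k$ is large.

Put $(Y_1,Y_2)=y(2)-y(1)$, $Y'=y'(3)-y'(2)$, and

$$
X=\tanh(kY_1)\tanh(kY_2),\qquad X'=\tanh Y'.
$$

Then $X=\mathbb E[\theta|X]$ and $X'=\mathbb E[\theta|Y']$. The law of $X$ given $W_1$ depends only on $\theta$. Both variables are symmetric, so $X'$ is smaller than $X$ in the convex order provided that

$$
\mathbb E(|X|-r)^+\ge\mathbb E(|X'|-r)^+,\qquad0\le r\le1. \tag{5.3}
$$

Since $\tanh^2(s+1)\ge\tanh s$ for $s\ge0$,

$$
\mathbb P(|X|>\tanh s)\ge\mathbb P\big(k(k+N)>s+1\big)^2,\qquad\mathbb P(|X'|>\tanh s)=\mathbb P(|1+N|>s).
$$

For large $k$, the first probability exceeds the second for all $s\ge1$. Indeed:

- If $1\le s\le k^2/2-1$, the first is at least $\mathbb P(N>-k/2)^2$, and the second is at most $\mathbb P(|1+N|>1)<1$.
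- For larger $s$, the first is at least $\mathcal C^{-1}e^{-2(s+1)^2/k^2}$, and the second is at most $2e^{-(s-1)^2/2}$.

This proves (5.3) for $r\ge r_0=\tanh1$. For $r\le r_0$, the difference of the two sides of (5.3) is at least

$$
\mathbb E\big[1-\max(|X'|,r_0)\big]-\mathbb E\big[1-|X|\big].
$$

This is positive for large $k$, because $\mathbb E|X|\to1$.

By Lemma 2.3, the controller can draw a copy of $Y'$ from $X$ at time $2$, with the correct law given $W_1$. It simulates $y'$ by an independent Brownian motion on $[0,2]$, and on $[2,3]$ by a Brownian bridge with total increment $Y'$. Any step control for $h'$ can then be run on this path with the same expected cost. Fixing the random seed, as in Proposition 4.3, gives $h\succeq h'$.

## 6. Conclusion

For independent state and observation noises, and costs that may depend on the state noise, we have characterized when one sensor is better than another at every noise level. The criterion (G) involves only deterministic controls, although the problems being compared allow arbitrary feedback. It also decides the comparison at a single noise level under Conditions 3.5 and 3.6. For linear Gaussian systems with deterministic costs, the ordering of the Kalman covariances takes its place.

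We have not obtained a criterion at a single noise level for general nonlinear systems, where Example 5.3 shows that nonlinear randomizations matter. Deterministic costs for nonlinear systems, and correlated noises, also remain open.
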